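\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Minimax Estimation of the Uniform Kernel Prober Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Uniform Kernel Prober (UKP) compares two learned representations through the kernel ridge predictors they induce. For a kernel bounded by $\kappa$ and a ridge parameter $\lambda\le\kappa$, the known guarantee estimates the squared distance from $n$ inputs to within order $(\kappa/\lambda)^3n^{-1/2}$. Two different quantities go by the name UKP: its definition is an operator norm, while its closed form is a Hilbert--Schmidt norm. We determine the minimax error for both, without squaring, up to absolute constants. At confidence $1-\delta$, the error for the operator norm is $\min\{1,\sqrt{\kappa\log(\kappa/(\lambda\delta))/(n\lambda)}\}$ for every $n$. For the Hilbert--Schmidt norm it is $\sqrt{\kappa\log(1/\delta)/(n\lambda)}$ once $n\gtrsim(\kappa/\lambda)\log(2\kappa/\lambda)\log(1/\delta)$. This second rate needs a new estimator, since the existing one can lose a factor $\sqrt{\kappa/\lambda}$. The same rate holds for every even Schatten norm, whereas every other Schatten norm of order $2<p<\infty$ is polynomially harder to estimate. The upper bounds adapt to ridge leverage and effective dimension. The lower bounds hold for the Gaussian, Laplace and linear kernels.
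\end{abstract}

\section{Introduction}

A common way to compare trained models is to compare the features they compute \citep{kornblith}. A distance between features is most useful when it says something about prediction. The GULP distance of \citet{gulp} does so for linear ridge regression, and the Uniform Kernel Prober (UKP) of \citet{ukp} does so for kernel ridge regression. Each is defined as the largest disagreement between two ridge predictors over all regression functions of unit norm.

These distances depend on the unknown input distribution, so they have to be estimated. The main statistical result of \citet[Theorem~2]{ukp} states that their plug-in estimator satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
|\hat d^{\,2}-d^2|\le\frac{8\kappa^3}{\lambda^3}\left[\frac{2\log(6/\delta)}n+\sqrt{\frac{2\log(6/\delta)}n}\right]+\frac{4\kappa^2}{\lambda^2}\left[\frac2n+\sqrt{\frac{2\log(6/\delta)}n}\right].
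\end{equation}
We know of no sharper published guarantee. To obtain accuracy $\varepsilon$ for $d$ itself from \eqref{eq:old}, one needs of order $(\kappa/\lambda)^6\varepsilon^{-4}$ inputs. Moreover, the $d$ for which \eqref{eq:old} is proved is the Hilbert--Schmidt norm $d_2$ of a certain operator, whereas the largest disagreement is its operator norm $d_\infty$. We therefore study all the Schatten norms $d_p$, $2\le p\le\infty$. At fixed confidence and for $\lambda\le\kappa$, the results are as follows.
\begin{enumerate}
\item The worst-case distance $d_\infty$ can be estimated to a small accuracy $\varepsilon$ if and only if $n\gtrsim(\kappa/\lambda)\log(2\kappa/\lambda)\,\varepsilon^{-2}$. The upper bound holds for all singular values and all values of $\lambda$ at once.
\item For the estimator and target in \eqref{eq:old}, the error is in fact of order at most $\kappa/(\lambda\sqrt n)+\kappa^2/(\lambda^2n)$, throughout the range of $n$ in which \eqref{eq:old} is informative.
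\item A bias-corrected estimator of $d_2$ needs only of order $(\kappa/\lambda)(\varepsilon^{-2}+\log(2\kappa/\lambda))$ inputs, and $(\kappa/\lambda)\varepsilon^{-2}$ are necessary. The same is true of $d_p$ for each even $p$.
\item For every other finite $p>2$ and large $n$, the minimax error is larger by the factor $(\kappa/\lambda)^{1/p}$, up to logarithms.
\end{enumerate}

Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:prop} collects the properties of $d_p$ on which the analysis rests. Section~\ref{sec:est} defines the estimators, relates them to earlier work, and gives their rates and cost. All proofs are in Appendix~\ref{app}.

\section{Problem setup}\label{sec:setup}

Let $X,X_1,\dots,X_n$ be independent inputs with law $P$ on a Euclidean space. Let $\phi$ and $\psi$ be measurable representation maps into Euclidean spaces. Let $K$ be a continuous positive definite kernel, defined on sets containing their ranges, with $K(z,z)\le\kappa$. Write $K_\phi(x,y)=K(\phi(x),\phi(y))$, and let $\Hil_\phi$ be its reproducing kernel Hilbert space, which is separable. If $\mathfrak I_\phi:\Hil_\phi\to L^2(P)$ is the inclusion, the covariance operator is $\Sigma_\phi=\mathfrak I_\phi^*\mathfrak I_\phi$. The same notation applies to $\psi$. For $\lambda>0$ put
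\[
A_\phi=\mathfrak I_\phi(\Sigma_\phi+\lambda I)^{-1}\mathfrak I_\phi^*,\qquad D_\lambda=A_\phi-A_\psi .
\]
We denote singular values by $s_1\ge s_2\ge\cdots$, padded with zeros, and their $\ell_p$ norm by $\|\cdot\|_p$. The operator norm is also written $\|\cdot\|$.

\begin{definition}
For $2\le p\le\infty$, the UKP distance of order $p$ is $d_p=\|D_\lambda\|_p$.
\end{definition}

The difficulty of estimation is governed by the ridge leverage
\[
\ell(x)=\sum_{f\in\{\phi,\psi\}}\big\langle K_f(\cdot,x),(\Sigma_f+\lambda I)^{-1}K_f(\cdot,x)\big\rangle_{\Hil_f},
\]
whose mean $\Tr A_\phi+\Tr A_\psi$ is the sum of the two effective dimensions. For $2\le N\le L$, let $\mathcal P(L,N)$ be the set of laws $P$ under which
\[
\ell(X)\le L\ \text{ almost surely}\qquad\text{and}\qquad\E\,\ell(X)\le N .
\]
Since $\ell\le2\kappa/\lambda$, this class contains every law when $N\ge2\kappa/\lambda$.

\begin{definition}
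For given $\phi,\psi$, take the infimum of all $r$ such that some estimator is within $r$ of $d_p$ with probability at least $1-\delta$ under every $P\in\mathcal P(L,N)$. The minimax error $\mathcal R_p$ is the supremum of this quantity over $\phi,\psi$.
\end{definition}

Lower bounds on $\mathcal R_p$ thus apply even to estimators that know $\phi$ and $\psi$ completely. For these bounds we need $K$ to be \emph{separating}: for every $M$, there are $M$-tuples of points whose Gram matrices are arbitrarily close to $\kappa I_M$. The Gaussian and Laplace kernels are separating, as one sees by taking distant points. So is the linear kernel on unit balls, which gives GULP.

Throughout, $0<\delta\le1/8$. The positive constants $C,c$ are absolute, and $C_p,c_p$ depend only on $p$. Their values may change between occurrences.

\section{Properties of $d_p$}\label{sec:prop}

Each $d_p$ is a norm of $A_\phi-A_\psi$ and hence a pseudometric. The first lemma identifies the two ends of the scale.

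\begin{lemma}\label{lem:id}
Let $\alpha_\lambda$ and $\beta_\lambda$ be the population kernel ridge fits of a regression function $\eta$ in $\Hil_\phi$ and $\Hil_\psi$. Then
\[
\sup_{\|\eta\|_{L^2(P)}\le1}\|\alpha_\lambda-\beta_\lambda\|_{L^2(P)}=d_\infty\le1 .
\]
The trace formula of \citet[Proposition~1]{ukp} equals $d_2^2$, and $d_2^2\le\E\,\ell(X)$.
\end{lemma}

See Section~\ref{pf:id} for the proof. The two quantities are equated in \citet[Lemma~1]{ukp} by exchanging a supremum and an expectation, but they agree only when $D_\lambda$ has rank at most one. For example, take the linear kernel, let $X$ be uniform on $M$ points, let $\phi$ send these to orthonormal vectors, and let $\psi=0$. Then
\begin{equation}\label{eq:example}
D_\lambda=(1+M\lambda)^{-1}I_M,\qquad d_2=\sqrt M\,d_\infty .
\end{equation}

It is convenient to treat both representations in one space. Let $\Hil=\Hil_\phi\oplus\Hil_\psi$, with coordinate projections $\Pi$ and $\Pi'$. Put $J=\Pi-\Pi'$, and write $B_\oplus=\Pi B\Pi+\Pi'B\Pi'$ for the block diagonal part of an operator $B$. Define
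\[
\xi(x)=(K_\phi(\cdot,x),K_\psi(\cdot,x)),\qquad H_\lambda=(\Sigma_\phi\oplus\Sigma_\psi)+\lambda I,\qquad w(x)=H_\lambda^{-1/2}\xi(x),
\]
so that $\|w(x)\|^2=\ell(x)$. Let $W:\Hil\to L^2(P)$ be the map $Wf=\langle f,w(\cdot)\rangle$. Set $Y_i=w(X_i)\otimes w(X_i)$ and $\Gamma=\E Y_1=W^*W$. Then
\[
W\Pi W^*=A_\phi,\qquad W\Pi'W^*=A_\psi,\qquad WJW^*=D_\lambda .
\]
From now on $P\in\mathcal P(L,N)$. Since $\Gamma_\oplus=I-\lambda H_\lambda^{-1}$ and $2\Gamma_\oplus-\Gamma=J\Gamma J$, we have
\begin{equation}\label{eq:gamma}
0\preceq\Gamma\preceq2\Gamma_\oplus\preceq2I,\qquad\Tr\Gamma=\Tr\Gamma_\oplus\le N .
\end{equation}

The next lemma, proved in Section~\ref{pf:cycle}, is the source of our variance bounds.

\begin{lemma}\label{lem:cycle}
Let $B_1,\dots,B_j$ be bounded operators on $\Hil$, and let $q_1,\dots,q_j\in[1,\infty]$ satisfy $\sum_i1/q_i=1$. Then
\[
\E\big[\Tr(Y_1B_1\cdots Y_jB_j)\big]^2\le L^j\prod_{i=1}^j\|B_i\|\,\|WB_iW^*\|_{q_i}.
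\]
In particular, the left side is at most $N(2L)^j\prod_i\|B_i\|^2$.
\end{lemma}

For even $p$ and a self-adjoint trace class operator $E$ with $\|E\|\le1/5$, define
\[
F(E)=\Tr\big[\big(J(I+E_\oplus)^{-1}(\Gamma+E)\big)^p\big].
\]
This is the value that $d_p^p$ takes when the second moment of $w$ moves from $\Gamma$ to $\Gamma+E$. Write $F=\sum_{j\ge0}F_j$ with $F_j$ homogeneous of degree $j$, so that $F_0=d_p^p$. For a homogeneous polynomial $Q$ of degree $j\ge1$, let $\widetilde Q$ be the associated symmetric $j$-linear form, and define a seminorm by $[Q]^2=\E\,\widetilde Q(Y_1,\dots,Y_j)^2$.

\begin{proposition}\label{prop:exp}
For even $p$ and every $j\ge1$,
\[
[F_j]^2\le36^p\,(8L)^j\,d_p^{\,p+(p-2j)_+}.
\]
If $p=2$, then also $|F_1(Y_1)|\le CL$ and $|F(E)-d_2^2-F_1(E)|\le C\|E\|_2^2$.
\end{proposition}

The proof is in Section~\ref{pf:exp}. The bound contains no factor of $N$, and at every order $j$ it vanishes with the distance. This is what allows us to take a $p$-th root without losing accuracy when the two representations are close.

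\section{Statistical estimation of $d_p$}\label{sec:est}

Let $K_{n,\phi}$ and $K_{n,\psi}$ be the Gram matrices of the sample. The \emph{plug-in estimator} is
\[
\hat d_p=\|\hat D_\lambda\|_p,\qquad
\hat D_\lambda=K_{n,\phi}(K_{n,\phi}+n\lambda I)^{-1}-K_{n,\psi}(K_{n,\psi}+n\lambda I)^{-1}.
\]
For $p=2$ this is the estimator in \eqref{eq:old}.

For even $p$ we also use a \emph{corrected estimator}. Put
\[
G=\lceil8\log(2/\delta)\rceil,\qquad m=\lfloor n/(2G)\rfloor,\qquad k=\lceil(p/2)\log_2m\rceil .
\]
Reserve $\lceil n/2\rceil$ inputs as a pilot sample, and form $G$ disjoint groups of size $m$ from the rest. Let $\Xi(x)=\xi(x)\otimes\xi(x)$ and $H(x)=\Xi(x)_\oplus+\lambda I$, and let $R_0$ be the inverse of the pilot average of $H(X_i)$. Define
\begin{align*}
\Psi(x_1,\dots,x_k)&=J\sum_{i=0}^{k-1}\big(I-R_0H(x_1)\big)\cdots\big(I-R_0H(x_i)\big)\,R_0\,\Xi(x_k),\\
h(x_1,\dots,x_{pk})&=\Tr\big[\Psi(x_1,\dots,x_k)\,\Psi(x_{k+1},\dots,x_{2k})\cdots\Psi(x_{(p-1)k+1},\dots,x_{pk})\big].
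\end{align*}
In each group, let $U$ be the average of $h$ over all ordered $pk$-tuples with distinct indices. The corrected estimator $\tilde d_p$ is a median of the $G$ numbers $\max(U,0)^{1/p}$. Neither estimator needs to know $L$ or $N$.

\subsection{Relation to other estimation results}

For the linear kernel, \citet[Theorem~3]{gulp} prove a bound of the same order as \eqref{eq:old}, with a logarithm of the dimensions. \citet{harvey} interpret the sample GULP distance as an \emph{average} disagreement over decoding tasks, which is the right reading of $d_2$. They also consider best-case and worst-case alignments on a fixed sample. Finite sample results for other distances between representations include those of \citet{pospisil} for shape distances and \citet{xiong} for the centered kernel distance.

The approximation of the spectrum of an integral operator by that of a kernel matrix was studied by \citet{kg}. Our treatment of $d_\infty$ is closest to that of \citet{sw}, who approximate the eigenvalues of an indefinite matrix with bounded entries by asking for a subspace embedding at every scale. We use the same multiscale idea. The kernel of $D_\lambda$ is bounded by $L$, so a bound of their type has order $L\log n/\sqrt n$. We obtain $\sqrt{L\log N/n}$ by using the factorization $WJW^*$ and by showing that the failure probabilities at different scales telescope.

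The corrected estimator expands an inverse around a pilot estimate and estimates the terms by U-statistics. This construction comes from work on higher order influence functions \citep{robins,liu}. \citet{kv} use cyclic products to estimate spectral moments, and \citet{kolt} reduces the bias for trace functionals of a Gaussian covariance. Taking a median over groups is standard. The new ingredient here is Proposition~\ref{prop:exp}. The Hadamard product inequality used for Lemma~\ref{lem:cycle} is an operator version of a known matrix inequality \citep{ahj}.

The lower bounds use the classical methods of mixtures and moment matching. The contrast between even and other exponents was found by \citet{lns} for $L_p$ norms, and by \citet{tv} for Schatten norms of a matrix observed in Gaussian noise.

\subsection{Finite sample convergence rates of $\hat d_p$ and $\tilde d_p$}

We begin with the plug-in estimator. The following theorem is proved in Section~\ref{pf:plug}.

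\begin{theorem}\label{thm:plug}
Let $P\in\mathcal P(L,N)$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] With no condition on $n$,
\[
\sup_{\mu\ge\lambda}\ \sup_{j\ge1}\ |s_j(\hat D_\mu)-s_j(D_\mu)|\le42\sqrt{\frac{L\log(21N/\delta)}n}.
\]
In particular, the right side bounds $|\hat d_\infty-d_\infty|$.
\item[(b)] If $n\ge450L\log(3n/\delta)$, then for all $2\le p<\infty$,
\[
|\hat d_p-d_p|\le70\,N^{1/p}\sqrt{\frac{L\log(3n/\delta)}n}.
\]
\item[(c)] If $n\ge450L\log(21N/\delta)$, then
\[
|\hat d_2^{\,2}-d_2^2|\le C\left[d_2\sqrt{\frac{L\log(1/\delta)}n}+\frac{L\,(N+\log(1/\delta))}n\right].
\]
\end{enumerate}
\end{theorem}

To compare with \eqref{eq:old}, let $\lambda\le\kappa$ and $L=N=2\kappa/\lambda$. Part (c) then gives
\[
|\hat d_2^{\,2}-d_2^2|\le C\left[\frac\kappa\lambda\sqrt{\frac{\log(1/\delta)}n}+\frac{\kappa^2}{\lambda^2n}\right].
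\]
When the condition on $n$ in (c) fails, the right side of \eqref{eq:old} is at least $c(\kappa/\lambda)^2$, while $d_2^2$ and $\hat d_2^{\,2}$ always lie in $[0,2\kappa/\lambda]$.

The term $\kappa^2/(\lambda^2n)$ cannot be removed. Let $M\to\infty$ in \eqref{eq:example}, where $\kappa=1$. Then $d_2\to0$. With probability tending to one the inputs are distinct, in which case $\hat d_2=\sqrt n/(1+n\lambda)$. This is at least $1/(2\lambda\sqrt n)$ when $n\lambda\ge1$. The corrected estimator removes this bias, as we show in Section~\ref{pf:corr}.

\begin{theorem}\label{thm:corr}
Let $p\ge2$ be even, and suppose that $\ell(X)\le L$ almost surely, where $L\ge2$. If $n\ge C_pL\log L\,\log(1/\delta)$, then with probability at least $1-\delta$,
\[
|\tilde d_p-d_p|\le C_p\sqrt{\frac{L\log(1/\delta)}n}.
\]
\end{theorem}

Our main result adds the lower bounds, which are proved in Section~\ref{pf:minimax}.

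\begin{theorem}\label{thm:minimax}
Let $K$ be separating, and let $32\le N\le L\le32\kappa/\lambda$.
\begin{enumerate}
\item[(a)] For every $n\ge1$,
\[
c\min\left\{1,\sqrt{\frac{L\log(N/\delta)}n}\right\}\le\mathcal R_\infty\le C\min\left\{1,\sqrt{\frac{L\log(N/\delta)}n}\right\}.
\]
\item[(b)] If $p$ is even and $n\ge C_pL\log L\,\log(1/\delta)$, then
\[
c\sqrt{\frac{L\log(1/\delta)}n}\le\mathcal R_p\le C_p\sqrt{\frac{L\log(1/\delta)}n}.
\]
\item[(c)] If $p\in(2,\infty)$ is not an even integer, $N\ge C_p$ and $n\ge C_pL\,[(\log N)^p+\log(n/\delta)]$, then
\[
\frac{c_pN^{1/p}}{(\log N)^p}\sqrt{\frac Ln}\le\mathcal R_p\le CN^{1/p}\sqrt{\frac{L\log(n/\delta)}n}.
\]
\end{enumerate}
\end{theorem}

In the setting of \eqref{eq:old}, where nothing is assumed about $P$, this takes the following form (Section~\ref{pf:cor}).

\begin{corollary}\label{cor}
For every $P$, with probability at least $1-\delta$,
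\[
|\hat d_\infty-d_\infty|\le C\min\left\{1,\sqrt{\frac{\kappa}{n\lambda}\log\frac{\kappa}{\lambda\delta}}\right\}\qquad\text{for all }\lambda\in(0,\kappa]\text{ simultaneously}.
\]
For fixed $\lambda\le\kappa$ and $n\ge C(\kappa/\lambda)\log(2\kappa/\lambda)\log(1/\delta)$, with probability at least $1-\delta$,
\[
|\tilde d_2-d_2|\le C\sqrt{\frac{\kappa}{n\lambda}\log\frac1\delta}.
\]
If $K$ is separating, no estimator improves either bound by more than an absolute constant factor in the worst case over $\phi,\psi,P$, at any of these values of $\lambda$, $n$ and $\delta$.
\end{corollary}

\subsection{Computational complexity of $\hat d_p$ and $\tilde d_p$}

The plug-in estimator costs $O(n^3)$ operations for every $p$. The U-statistic in $\tilde d_p$ has superpolynomially many terms, but it can be randomized. In each group, draw $pk$ disjoint batches of size $\lfloor m/(pk)\rfloor$ uniformly at random. Evaluate $h$ with $\Xi(x_l)$ and $H(x_l)$ replaced by their averages over the $l$-th batch. Let $U'$ be the mean of $m^p$ independent repetitions.

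\begin{proposition}\label{prop:comp}
Theorem~\ref{thm:corr} remains true with $U'$ in place of $U$. The resulting estimator can be computed from the two Gram matrices in $C_pn^{p+3}\log n$ arithmetic operations.
\end{proposition}

Section~\ref{pf:comp} contains the proof.

\section{Conclusion and future work}

The worst-case and Hilbert--Schmidt versions of the UKP distance can both be estimated from a number of inputs nearly linear in $\kappa/\lambda$, at rates that are optimal up to constants. Three questions are not settled here. For finite $p$, we have not treated sample sizes below the thresholds in Theorem~\ref{thm:minimax}. For non-even $p$, our bounds differ by logarithmic factors. Finally, the corrected estimator runs in polynomial time but is slow, and a version costing about $n^3$ operations would be of practical value.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:id}}\label{pf:id}

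The minimizer of $\|\eta-\mathfrak I_\phi\alpha\|^2+\lambda\|\alpha\|_{\Hil_\phi}^2$ is $(\Sigma_\phi+\lambda I)^{-1}\mathfrak I_\phi^*\eta$. Hence $\alpha_\lambda-\beta_\lambda=D_\lambda\eta$ in $L^2(P)$, and the supremum is $\|D_\lambda\|$. This is at most one because $0\preceq A_\phi,A_\psi\preceq I$. Next,
\[
d_2^2=\Tr A_\phi^2+\Tr A_\psi^2-2\Tr(A_\phi A_\psi)\le\Tr A_\phi+\Tr A_\psi .
\]
With $\Sigma_{\phi\psi}=\mathfrak I_\phi^*\mathfrak I_\psi$, cyclicity gives $\Tr(A_\phi A_\psi)=\Tr[(\Sigma_\phi+\lambda I)^{-1}\Sigma_{\phi\psi}(\Sigma_\psi+\lambda I)^{-1}\Sigma_{\psi\phi}]$. The other two terms are rewritten in the same way, which yields the cited trace formula. \qed

\subsection{Proof of Lemma~\ref{lem:cycle}}\label{pf:cycle}

The operator $WB_iW^*$ has kernel $g_i(x,y)=\langle w(x),B_iw(y)\rangle$. Let $\mathcal G_i$ be the operator on $L^2(P)$ with kernel $g_i(x,y)^2$. Then $\mathcal G_i=VB_i^{\otimes2}V^*$, where $V$ is defined like $W$ from the tensor square $w^{\otimes2}$. The operator $V^*V=\E\,Y_1^{\otimes2}$ is trace class. Independence, cyclicity and H\"older's inequality give
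\[
\E\big[\Tr(Y_1B_1\cdots Y_jB_j)\big]^2=\Tr\prod_{i=1}^j\big(V^*VB_i^{\otimes2}\big)=\Tr(\mathcal G_1\cdots\mathcal G_j)\le\prod_{i=1}^j\|\mathcal G_i\|_{q_i}.
\]
Dropping the index $i$, it remains to show that $\|\mathcal G\|_q\le L\|B\|\,\|WBW^*\|_q$.

Let $g(x,y)=\sum_lt_le_l(x)e_l'(y)$ be a singular value decomposition in $L^2(P\otimes P)$, and let $f_a,f_a'$ be the singular functions of $\mathcal G$. Since $g$ is bounded, we may expand one factor of $g^2$ to get
\[
s_a(\mathcal G)=\langle f_a,\mathcal Gf_a'\rangle=\sum_lt_l\big\langle\E[f_ae_lw],B\,\E[f_a'e_l'w]\big\rangle\le\|B\|\sum_l\pi_{al}t_l,
\]
where $\pi_{al}=\frac12\|\E[f_ae_lw]\|^2+\frac12\|\E[f_a'e_l'w]\|^2$. By Bessel's inequality, applied to each coordinate of $w$, we have $\sum_l\|\E[f_ae_lw]\|^2\le\E[f_a^2\|w\|^2]\le L$. The same bound holds for the sum over $a$ and for the primed functions. So all row and column sums of $(\pi_{al})$ are at most $L$. By the Schur test this matrix has norm at most $L$ on $\ell_q$, as required.

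For the last assertion take $q_1=1$ and $q_i=\infty$ for $i>1$. By \eqref{eq:gamma}, $\|WBW^*\|_1\le N\|B\|$ and $\|WBW^*\|\le2\|B\|$. \qed

\subsection{Proof of Proposition~\ref{prop:exp}}\label{pf:exp}

Comparing Neumann series, and using $(I+\Pi'E)\Pi-\Pi'(I+E\Pi)=J$, we find
\[
J(I+E_\oplus)^{-1}=\Pi(I+E\Pi)^{-1}-(I+\Pi'E)^{-1}\Pi'=(I+\Pi'E)^{-1}J(I+E\Pi)^{-1}.
\]
By cyclicity,
\[
F(E)=\Tr\big[\big(J(I+E\Pi)^{-1}(\Gamma+E)(I+\Pi'E)^{-1}\big)^p\big].
\]
Expand each of the $p$ factors into words $\pm J(E\Pi)^aZ(\Pi'E)^b$ with $a,b\ge0$ and $Z\in\{\Gamma,E\}$. In each resulting cyclic word, letters from $\{J,\Pi,\Pi'\}$ alternate with letters from $\{\Gamma,E\}$, and $J$ occurs exactly $p$ times. The number of words of degree $j$ in $E$ is the coefficient of $z^j$ in $((1+z)/(1-z)^2)^p$. Evaluating at $z=1/2$ shows that it is at most $6^p2^j$.

For $j\ge1$, the trace of such a word is $\pm\Tr(EB_1\cdots EB_j)$. Each $B_i$ has the form $Q_1\Gamma Q_2\cdots\Gamma Q_r$, with $r\ge1$ and $Q_l\in\{J,\Pi,\Pi'\}$. Let $m_i$ be the number of letters $J$ in $B_i$, so that $\sum_im_i=p$. Since $\Gamma=W^*W$,
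\[
WB_iW^*=\prod_{l=1}^r(WQ_lW^*),\qquad\text{and, if }r\ge2,\qquad B_i=Q_1W^*\Big[\prod_{l=2}^{r-1}(WQ_lW^*)\Big]WQ_r .
\]
Each $WQ_lW^*$ is one of the contractions $D_\lambda,A_\phi,A_\psi$, and $\|W\|^2\le2$. Therefore, with $p/0=\infty$,
\begin{equation}\label{eq:B}
\|WB_iW^*\|_{p/m_i}\le d_p^{\,m_i},\qquad\|B_i\|\le2\,d_\infty^{(m_i-2)_+}.
\end{equation}
Apply Lemma~\ref{lem:cycle} with $q_i=p/m_i$. Since $\sum_i(m_i-2)_+\ge(p-2j)_+$ and $d_\infty\le\min(1,d_p)$, it gives
\[
\E\big[\Tr(Y_1B_1\cdots Y_jB_j)\big]^2\le(2L)^jd_p^{\,p+(p-2j)_+}.
\]
Symmetrizing over $Y_1,\dots,Y_j$ does not increase the $L^2$ norm. The triangle inequality over the at most $6^p2^j$ words proves the first claim.

Now let $p=2$. By \eqref{eq:B}, a word of degree one evaluated at $Y_1$ has trace at most $2L$ in absolute value. A word of degree $j\ge2$ evaluated at $E$ has trace at most $2^j\|E\|_2^2\|E\|^{j-2}$ in absolute value. Hence $\sum_{j\ge2}|F_j(E)|\le36\|E\|_2^2\sum_{j\ge2}4^j5^{2-j}=C\|E\|_2^2$. \qed

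\subsection{Proof of Theorem~\ref{thm:plug}}\label{pf:plug}

We use the matrix Bernstein inequality of \citet[Theorem~4]{hkz}. Let $Z_i$ be i.i.d.\ centered symmetric matrices with $Z_i\preceq bI$ and $\E Z_i^2\preceq vI$. For $t\ge2.6$, the largest eigenvalue of $n^{-1}\sum_iZ_i$ exceeds $\sqrt{2vt/n}+bt/(3n)$ with probability at most $v^{-1}\Tr(\E Z_1^2)\,e^{-t/2}$. The prefactor is allowed to be less than one.

Consequently, if $z_i$ are i.i.d.\ vectors with $\|z_i\|^2\le b$ and $\|\E\,z_i\otimes z_i\|\le a$, then
\begin{equation}\label{eq:bern}
\Pr\left(\Big\|\frac1n\sum_{i=1}^nz_i\otimes z_i-\E\,z_1\otimes z_1\Big\|>\sqrt{\frac{2abt}n}+\frac{bt}{3n}\right)\le\frac{2\,\E\|z_1\|^4}{ab}\,e^{-t/2}.
\end{equation}
This extends to separable Hilbert spaces by taking increasing finite rank projections.

Define $\hat W:\Hil\to\R^n$ by $\hat Wf=n^{-1/2}(\langle f,w(X_i)\rangle)_{i\le n}$. Put $\hat\Gamma=\hat W^*\hat W$ and $E=\hat\Gamma-\Gamma$. For $t\ge2.6$ let $\eps=\sqrt{Lt/n}$. If $\eps\le1/15$, then \eqref{eq:bern} with $z_i=w(X_i)$, $a=2$ and $b=L$ gives
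\begin{equation}\label{eq:E}
\|E\|\le3\eps\le1/5\qquad\text{with probability at least }1-Ne^{-t/2}.
\end{equation}

\begin{lemma}\label{lem:ell}
Let $B$ be a fixed positive operator with $\|B\|^2\le3$, and let $S=B\Gamma B$. With probability at least $1-\Tr[B^2S(S+\eps^2I)^{-1}]\,e^{-t/2}$,
\[
\big|\,\|\hat WBf\|-\|WBf\|\,\big|\le10\eps\|f\|\qquad\text{for all }f\in\Hil .
\]
\end{lemma}

\begin{proof}
For $\tau\in\{\eps,2\eps,4\eps,\dots\}$ let $z=(S+\tau^2I)^{-1/2}Bw(X)$. We can use $a=1$ and $b=3L/\tau^2$ in \eqref{eq:bern}, and the threshold there is then at most $4\eps/\tau$. By the Cauchy--Schwarz inequality,
\[
\E\|z\|^4=\E\langle w,B(S+\tau^2I)^{-1}Bw\rangle^2\le L\,\E\|B(S+\tau^2I)^{-1}Bw\|^2=L\Tr[B^2S(S+\tau^2I)^{-2}].
\]
So the failure probability at scale $\tau$ is at most $\frac23\Tr[B^2\tau^2S(S+\tau^2I)^{-2}]\,e^{-t/2}$. For $s\ge0$,
\[
\frac{\tau^2s}{(s+\tau^2)^2}\le\frac43\left(\frac s{s+\tau^2}-\frac s{s+4\tau^2}\right).
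\]
The sum over scales therefore telescopes, and the total failure probability is at most the stated amount.

Suppose that no scale fails. For a unit vector $f$, put $\alpha=\|WBf\|$ and $\hat\alpha=\|\hat WBf\|$. Then $|\hat\alpha^2-\alpha^2|\le(4\eps/\tau)(\alpha^2+\tau^2)$ at every scale. If $\alpha\le\eps$, the scale $\tau=\eps$ gives $|\hat\alpha-\alpha|\le\sqrt8\,\eps$. Otherwise choose $\tau\le\alpha<2\tau$ and divide by $\alpha$, which gives $|\hat\alpha-\alpha|\le4\eps(\alpha/\tau+\tau/\alpha)\le10\eps$.
\end{proof}

For $\mu\ge\lambda$ let $T=H_\lambda H_\mu^{-1}$. This is a positive contraction commuting with $J$ and $\Gamma_\oplus$. The empirical version of $H_\mu$ is $H_\mu^{1/2}(I+T^{1/2}E_\oplus T^{1/2})H_\mu^{1/2}$. Using the identity $ZZ^*(ZZ^*+\mu I)^{-1}=Z(Z^*Z+\mu I)^{-1}Z^*$, we get
\begin{equation}\label{eq:hatD}
D_\mu=WJTW^*,\qquad\hat D_\mu=\hat WJT^{1/2}(I+T^{1/2}E_\oplus T^{1/2})^{-1}T^{1/2}\hat W^*.
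\end{equation}
On the event \eqref{eq:E}, the inverse is within $4\eps$ of $I$. Hence, for all $\mu\ge\lambda$ and all $p$,
\begin{equation}\label{eq:oracle}
\|\hat D_\mu-\hat WJT\hat W^*\|_p\le4\eps\|\hat\Gamma\|_p,\qquad\|\hat\Gamma\|\le11/5 .
\end{equation}

\paragraph{Part (a).} Take $t=2\log(21N/\delta)$. We prove the bound $29\eps$, which suffices because $29\sqrt2<42$. All the singular values lie in $[0,1]$, so we may assume $\eps\le1/15$.

Let $B=(2\Gamma_\oplus+3\eps I)^{1/2}$ and $S=B\Gamma B$. Split $\Gamma=\Gamma_1+\Gamma_2$ into its spectral parts above $\eps$ and at most $\eps$. Then $\Gamma_1$ has rank at most $N/\eps$, and
\[
\Tr(B\Gamma_2B)=2\Tr(\Gamma_2\Gamma_\oplus)+3\eps\Tr\Gamma_2\le5\eps N .
\]
By Weyl's inequality, $\Tr[S(S+\eps^2I)^{-1}]\le N/\eps+5\eps N/\eps^2=6N/\eps$. It follows that
\[
\Tr[B^2S(S+\eps^2I)^{-1}]\le2N+3\eps\cdot6N/\eps=20N .
\]
Thus \eqref{eq:E} and the conclusion of Lemma~\ref{lem:ell} hold together with probability at least $1-21Ne^{-t/2}=1-\delta$.

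On this event, the min--max formula gives $|s_j(\hat WBZ)-s_j(WBZ)|\le10\eps$ for every $j$ and every contraction $Z$ into $\Hil$, including those that depend on the sample. Also $\Gamma,\hat\Gamma\preceq B^2$, so $Z=JTB^{-1}\hat W^*$ and $Z=JTB^{-1}W^*$ are contractions. Since $B$ commutes with $JT$, these two choices give
\[
|s_j(\hat WJT\hat W^*)-s_j(WJT\hat W^*)|\le10\eps,\qquad|s_j(\hat WJTW^*)-s_j(D_\mu)|\le10\eps .
\]
The operators $WJT\hat W^*$ and $\hat WJTW^*$ are adjoint, so they have the same singular values. By \eqref{eq:oracle}, passing to $\hat D_\mu$ costs at most $9\eps$ more.

\paragraph{Part (b).} Take $t=2\log(3n/\delta)$, so that $\eps\le1/15$. We use three events:
\begin{itemize}
\item the event \eqref{eq:E};
\item the event of Lemma~\ref{lem:ell} with $B=I$, whose prefactor is at most $N/\eps^2\le n$;
\item the event $\Tr\hat\Gamma\le2N$, obtained from \eqref{eq:bern} with the scalars $z_i=\|w(X_i)\|$, $a=N$ and $b=L$.
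\end{itemize}
Each fails with probability at most $ne^{-t/2}=\delta/3$. On their intersection, $\|W\|_p,\|\hat W\|_p\le2N^{1/p}$ and $\|\hat\Gamma\|_p\le\frac{11}5N^{1/p}$. Moreover, for every $\theta>0$,
\[
\hat\Gamma\preceq(1+\theta)\Gamma+(1+1/\theta)(10\eps)^2I,
\]
and the same holds with $\Gamma$ and $\hat\Gamma$ exchanged. Multiply by $Z^*$ on the left and $Z$ on the right, take the Schatten norm of order $p/2\ge1$, and optimize $\theta$. This gives $|\,\|\hat WZ\|_p-\|WZ\|_p|\le10\eps\|Z\|_p$. Apply it with $Z=J\hat W^*$ and $Z=JW^*$ as in (a), and add \eqref{eq:oracle}. The total is at most $49\eps N^{1/p}$, and $49\sqrt2<70$.

\paragraph{Part (c).} By \eqref{eq:E} with $t$ as in (a), $\|E\|\le1/5$ with probability at least $1-\delta/3$. On that event $\hat d_2^{\,2}=F(E)$ by \eqref{eq:hatD}. Put $u=\log(3/\delta)$, and note that $Lu\le n$. The term $F_1(E)$ is the centered average of the variables $F_1(Y_i)$. Proposition~\ref{prop:exp} and the scalar Bernstein inequality give
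\[
|F_1(E)|\le C\big(d_2\sqrt{Lu/n}+Lu/n\big)
\]
with probability at least $1-\delta/3$.

For the remainder we use the following consequence of \citet{bousquet}. Let $Z_i$ be i.i.d.\ centered vectors in a separable Hilbert space, with $\|Z_i\|\le b$ and $\E\langle Q,Z_i\rangle^2\le v$ for all unit vectors $Q$. Then their average satisfies $\|\bar Z\|\le2\E\|\bar Z\|+\sqrt{2vu/n}+4bu/(3n)$ with probability at least $1-e^{-u}$.

Take $Z_i=Y_i-\Gamma$ with the Hilbert--Schmidt norm. We can use $b=2L$. We can also use $v=2L$, since $\E\langle w,Qw\rangle^2\le L\Tr(Q\Gamma Q^*)\le2L$. Finally, $\E\|E\|_2^2\le LN/n$. Hence $\|E\|_2^2\le CL(N+u)/n$ with probability at least $1-\delta/3$. The last inequality of Proposition~\ref{prop:exp} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:corr}}\label{pf:corr}

We may take $N=L$. Put $\sigma^2=L/m$. If the constant in the assumption on $n$ is large enough, then $m/(L\log L)$ is large enough to ensure the first inequality in
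\begin{equation}\label{eq:k}
512\,pk\,\sigma^2\le1/4,\qquad2^{-k}N\le\sigma^p .
\end{equation}
The second follows from the choice of $k$. By \eqref{eq:E} with $t=2\log(2N/\delta)$, the pilot version $E^0$ of $\hat\Gamma-\Gamma$ satisfies $\|E^0\|\le1/5$ with probability at least $1-\delta/2$. Condition on such a pilot sample. Then $R=H_\lambda^{1/2}R_0H_\lambda^{1/2}=(I+E^0_\oplus)^{-1}$ satisfies $\|R\|\le5/4$ and $\|I-R\|\le1/4$.

\paragraph{Step 1: orthogonal decomposition.} Label the inputs of one group $X_1,\dots,X_m$, and put $E_l=Y_l-\Gamma$. Conjugation by $H_\lambda^{1/2}$ does not change $h$, and
\begin{equation}\label{eq:Psi}
H_\lambda^{1/2}\Psi(X_1,\dots,X_k)H_\lambda^{-1/2}=J\sum_{i=0}^{k-1}\Theta(E_1)\cdots\Theta(E_i)\,R\,(\Gamma+E_k),
\end{equation}
where $\Theta(E)=I-R-RE_\oplus$. So $h$ is affine in each of $E_1,\dots,E_{pk}$. When all arguments are set equal to a common $E$, summing the geometric series turns \eqref{eq:Psi} into
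\[
\Phi_k(E)=J\big(I-\Theta(E)^k\big)(I+E_\oplus)^{-1}(\Gamma+E).
\]
Write $\Tr[\Phi_k(E)^p]=\sum_{j=0}^{pk}Q_j(E)$, with $Q_j$ homogeneous of degree $j$. Averaging $h$ over ordered tuples symmetrizes each of its multilinear parts, so
\[
U=Q_0+\sum_{j=1}^{pk}\binom mj^{-1}\sum_{i_1<\dots<i_j}\widetilde Q_j(E_{i_1},\dots,E_{i_j}).
\]
The $E_l$ are independent and centered, so terms with different index sets are orthogonal. Replacing each $Y_l$ by $E_l$ in a multilinear form is an orthogonal projection in $L^2$. Since $\binom mj\ge(m/j)^j$, we obtain
\begin{equation}\label{eq:mse}
\E(U-d_p^p)^2\le(Q_0-F_0)^2+\sum_{j=1}^{pk}(j/m)^j[Q_j]^2 .
\end{equation}

\paragraph{Step 2: comparison of $Q_j$ with $F_j$.} Give a word $B_0EB_1\cdots EB_j$ the weight $16^{-j}\prod_i\|B_i\|$, and give a series of words the sum of their weights. Weights are subadditive and submultiplicative. The weights of $E_\oplus$, $(I+E_\oplus)^{-1}$, $\Gamma+E$ and $\Theta(E)$ are at most $1/8$, $8/7$, $33/16$ and $1/2$, respectively.

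Let $\Phi(E)=J(I+E_\oplus)^{-1}(\Gamma+E)$. Then $\Phi$ and $\Phi_k$ have weight at most $5$, and $\Phi_k-\Phi$ has an expansion of weight at most $5\cdot2^{-k}$. So
\[
\Phi_k^p-\Phi^p=\sum_{i=0}^{p-1}\Phi_k^i\,(\Phi_k-\Phi)\,\Phi^{p-1-i}
\]
has an expansion of weight at most $p5^p2^{-k}$. It converges for small $E$, so the trace of its part of degree $j$ is $Q_j-F_j$. The last assertion of Lemma~\ref{lem:cycle} and \eqref{eq:k} give, for $j\ge1$,
\[
[Q_j-F_j]^2\le\big(p5^p2^{-k}16^j\big)^2N(2L)^j\le C_p(512L)^j\sigma^{2p}.
\]
At $E=0$ we have $\|\Phi_k-\Phi\|_1\le4^{-k}N$, and therefore $|Q_0-F_0|\le C_p\sigma^p$.

\paragraph{Step 3: summation.} Insert these bounds and Proposition~\ref{prop:exp} into \eqref{eq:mse}:
\[
\E(U-d_p^p)^2\le C_p\sigma^{2p}+C_p\sum_{j=1}^{pk}(512j\sigma^2)^j\big(d_p^{\,p+(p-2j)_+}+\sigma^{2p}\big).
\]
A term with $j\le p/2$ is at most $C_p(\sigma^{2j}d_p^{2p-2j}+\sigma^{2p})$. For $j>p/2$, \eqref{eq:k} gives $(512j\sigma^2)^j\le(512j)^{p/2}\sigma^p4^{p/2-j}$, so these terms add up to at most $C_p(\sigma^pd_p^p+\sigma^{2p})$. Therefore
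\begin{equation}\label{eq:final}
\E(U-d_p^p)^2\le C_p\,\sigma^2(d_p+\sigma)^{2p-2}.
\end{equation}

By Markov's inequality, $|U-d_p^p|\le C_p\sigma(d_p+\sigma)^{p-1}$ with probability at least $3/4$. Let $x=\max(U,0)^{1/p}$, so that $|x^p-d_p^p|\le|U-d_p^p|$. If $d_p\ge\sigma$, use $|x-d_p|\le|x^p-d_p^p|/d_p^{p-1}$. Otherwise use $|x-d_p|\le|x^p-d_p^p|^{1/p}$. In both cases $|x-d_p|\le C_p\sigma$.

The groups are independent given the pilot. By Hoeffding's inequality, at least half of them fail with probability at most $e^{-G/8}\le\delta/2$. Since $\sigma^2\le CL\log(1/\delta)/n$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{pf:minimax}

The upper bounds follow from Theorem~\ref{thm:plug}(a), Theorem~\ref{thm:corr} and Theorem~\ref{thm:plug}(b), together with $d_\infty\le1$. All three lower bounds come from one construction.

\paragraph{The construction.} Put $q=4/L$ and $\gamma=\lambda/\kappa$, so that $\gamma\le8q$. Fix an integer $1\le M\le N/32$, and put $\rho=1/M-2q\ge6q$. Take $4M$ distinct inputs $a_i,b_i,u_i,o_i$, $1\le i\le M$. For $\mathbf r\in[0,q]^M$ define
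\[
P_{\mathbf r}(a_i)=P_{\mathbf r}(b_i)=q,\qquad P_{\mathbf r}(u_i)=r_i,\qquad P_{\mathbf r}(o_i)=\rho-r_i .
\]
Let $\phi$ be constant on each of the cells $\{a_i,u_i\}$, $\{b_i\}$ and $\{o_1,\dots,o_M\}$. Let $\psi$ be constant on each of the cells $\{a_i\}$, $\{b_i,u_i\}$ and $\{o_1,\dots,o_M\}$.

Suppose first that the $2M+1$ values of each map have Gram matrix exactly $\kappa I$. Then
\[
A_\phi=\sum_{S}\frac{\mathbf 1_S\otimes\mathbf 1_S}{P_{\mathbf r}(S)+\gamma},
\]
where the sum runs over the cells of $\phi$, and likewise for $\psi$. The leverage contributed at a point of the cell $S$ is $1/(P_{\mathbf r}(S)+\gamma)$, and every cell has mass at least $q$. Thus $\ell\le L/2$ and $\E\,\ell(X)\le4M+2\le N/2$.

The operator $D_\lambda$ is block diagonal. In the basis of normalized indicators of $a_i,b_i,u_i$, and with $r=r_i$, its $i$-th block is
\[
\begin{pmatrix}-x&0&y\\0&x&-y\\y&-y&0\end{pmatrix},\qquad y=y(r)=\frac{\sqrt{qr}}{q+r+\gamma},\qquad x=\frac{\sqrt{qr}}{q+\gamma}\,y .
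\]
It vanishes elsewhere. The block has zero trace and zero determinant, so its eigenvalues are $0$ and $\pm s(r)$, where
\begin{equation}\label{eq:s}
s(r)=\sqrt{2y^2+x^2}=y(r)\Big(2+\frac{qr}{(q+\gamma)^2}\Big)^{1/2}\in\big[\sqrt2\,y(r),\sqrt3\,y(r)\big].
\end{equation}
Hence $d_\infty=\max_is(r_i)$ and $d_p^p=2\sum_is(r_i)^p$.

For a separating kernel, the Gram matrix of the values can be taken arbitrarily close to $\kappa I$. Let $\mathsf K$ be the matrix of $K_\phi$ on the $4M$ inputs, and let $\mathsf P=\diag(P_{\mathbf r})$. The leverage contributed by $\phi$ is the diagonal of $\mathsf K(\mathsf{PK}+\lambda I)^{-1}$, and $A_\phi$ is represented by $\mathsf P^{1/2}\mathsf K(\mathsf{PK}+\lambda I)^{-1}\mathsf P^{1/2}$. These matrices are jointly continuous in $(\mathsf K,\mathbf r)$, and the same is true for $\psi$. So $\ell$ and $d_p$ converge to the values above uniformly in $\mathbf r$. In particular, every $P_{\mathbf r}$ eventually lies in $\mathcal P(L,N)$. The law of the sample does not depend on $\mathsf K$, so it suffices to prove the lower bounds in the exact case.

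\paragraph{Parts (a) and (b).} Take $M=\lfloor N/32\rfloor$ in (a) and $M=1$ in (b). Set
\[
r=\min\{q/16,\ \log(M/\delta)/(900n)\}.
\]
Let $P_0$ have all coordinates equal to $r$, and let $P_i$ be obtained from it by raising the $i$-th coordinate to $16r$. We have $y(16r)\ge2y(r)$. By \eqref{eq:s}, the distance under each $P_i$ exceeds that under $P_0$ by at least
\[
s(16r)-s(r)\ge(2\sqrt2-\sqrt3)\,y(r)\ge\frac{\sqrt{qr}}{10q}=\frac{\sqrt{rL}}{20}=:\Delta .
\]
Now $\chi^2(P_i\,\|\,P_0)=(15r)^2\big(\frac1r+\frac1{\rho-r}\big)\le450r$, and the signed measures $P_i-P_0$ have disjoint supports. So the likelihood ratio $\Lambda$ of $M^{-1}\sum_iP_i^n$ with respect to $P_0^n$ satisfies
\[
\E_0\Lambda^2\le1+e^{450nr}/M\le1+\delta^{-1/2}.
\]

Suppose that an estimator had error less than $\Delta/2$ with probability at least $1-\delta$ under each of these laws. Thresholding it would give an event of probability at most $\delta$ under $P_0^n$ and at least $7/8$ under the mixture. By the Cauchy--Schwarz inequality, the latter probability is at most $(\delta+\sqrt\delta)^{1/2}<0.7$, a contradiction. Hence
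\[
\mathcal R_p\ge\Delta/2\ge c\min\big\{1,\sqrt{L\log(M/\delta)/n}\big\}.
\]
This proves (b). For (a), note that $M\ge N/64$, so $\log(N/\delta)\le3\log(M/\delta)$.

\paragraph{Part (c).} Take $M=\lfloor N/32\rfloor$ and $k=\lceil\log M\rceil+8$. When $p$ is not an even integer, the error of best uniform approximation of $|x|^p$ on $[-1,1]$ by polynomials of degree $2k$ is at least $c_pk^{-p}$ \citep{bern}. Substituting $\theta=x^2$, the same holds for $\theta^{p/2}$ on $[0,1]$ and degree $k$. By Hahn--Banach duality, as in \citet{lns}, there are probability measures $\pi_0,\pi_1$ on $[0,1]$ with equal moments up to order $k$ and
\[
\int\theta^{p/2}\,d\pi_1-\int\theta^{p/2}\,d\pi_0\ge c_pk^{-p}.
\]
Define two priors by $r_i=\theta_i/n$, with the $\theta_i$ drawn independently from $\pi_0$ or from $\pi_1$.

We first bound the total variation distance between the two resulting laws of the sample. Condition on the coarsened sample in which $u_i$ and $o_i$ are identified for each $i$. Its law does not depend on $\mathbf r$. Let $n_i$ be the number of inputs in $\{u_i,o_i\}$. Given $\theta_i$, these inputs have law
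\[
\Big(\delta_{o_i}+\frac{\theta_i}{n\rho}(\delta_{u_i}-\delta_{o_i})\Big)^{\otimes n_i},
\]
independently over $i$, where $\delta_x$ denotes a point mass. When this product is expanded and integrated against $\pi_1-\pi_0$, the powers of $\theta_i$ up to $k$ cancel. Since $\E\binom{n_i}j=\binom nj\rho^j$, the total variation distance is at most
\[
\sum_{i=1}^M\sum_{j>k}\E\binom{n_i}j\Big(\frac2{n\rho}\Big)^j\le M\sum_{j>k}\frac{2^j}{j!}\le Me^{2e-k}\le\frac18 .
\]

Next, by \eqref{eq:s}, uniformly in the $\theta_i$,
\[
d_p=\beta\left[\Big(\frac1M\sum_{i=1}^M\theta_i^{p/2}\Big)^{1/p}+O(L/n)\right],\qquad\beta=\frac{(2M)^{1/p}\sqrt{2q/n}}{q+\gamma}\ge cN^{1/p}\sqrt{\frac Ln}.
\]
By Chebyshev's inequality, under either prior the average lies within $2M^{-1/2}$ of its mean with probability at least $15/16$. Also $a^{1/p}-b^{1/p}\ge(a-b)/p$ for $0\le b\le a\le1$. The assumptions on $N$ and $n$ make both $M^{-1/2}$ and $L/n$ as small a multiple of $k^{-p}$ as we wish. So under the two priors, $d_p$ falls with probability at least $15/16$ in two respective half-lines separated by $c_p\beta k^{-p}$.

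An estimator with less than half this error, at confidence $1-\delta$, would give a test between the priors whose two error probabilities sum to at most $2(1/8+1/16)=3/8$. The total variation bound forces this sum to be at least $7/8$. Hence $\mathcal R_p\ge c_p\beta k^{-p}$, which is the claim. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{pf:cor}

For each $j\ge1$, apply Theorem~\ref{thm:plug}(a) with ridge parameter $2^{-j}\kappa$, with $L=N=2^{j+1}$, and with failure probability $2^{-j}\delta$. Every $\lambda\le\kappa$ lies in some interval $[2^{-j}\kappa,2^{1-j}\kappa]$, and then $2^j\le2\kappa/\lambda$. A union bound gives the first claim. The second is Theorem~\ref{thm:corr} with $p=2$ and $L=2\kappa/\lambda$. Optimality follows from Theorem~\ref{thm:minimax}(a) and (b) with $L=N=32\kappa/\lambda$. \qed

\subsection{Proof of Proposition~\ref{prop:comp}}\label{pf:comp}

Condition on the pilot as in Section~\ref{pf:corr}. Since $h$ is affine in each $\Xi(x_l)$, one repetition has conditional mean $U$ given the data. We bound its variance.

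The expression \eqref{eq:Psi} has weight at most $2\cdot\frac54\cdot\frac{33}{16}\le6$, so a product of $p$ such expressions has weight at most $6^p$. In one repetition, a word of degree $j\ge1$ contains $j$ independent centered batch averages. The batch size $b$ is at least $512L$ by \eqref{eq:k}. By orthogonality and Lemma~\ref{lem:cycle}, the trace of the word has $L^2$ norm at most
\[
\sqrt N\,(2L/b)^{j/2}\prod_i\|B_i\|\le\sqrt N\,16^{-j}\prod_i\|B_i\| .
\]
So one repetition has variance at most $36^pN$, and $\E(U'-U)^2\le36^pN/m^p\le36^p\sigma^{2p}$. Thus \eqref{eq:final} holds for $U'$, and the rest of the proof of Theorem~\ref{thm:corr} is unchanged.

All the operators in $h$ preserve the span of the $2n$ vectors $\Pi\xi(X_i)$ and $\Pi'\xi(X_i)$, and $\Psi$ vanishes on its orthogonal complement. Factoring the two Gram matrices gives coordinates on this span. Each repetition then takes $O(pk)$ products of matrices of order at most $2n$, and there are $Gm^p\le n^p$ repetitions. \qed

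\end{document}
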